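# A short proof of polynomial complexity for proximal-stabilized semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal-stabilized method of Cipolla and Gondzio for Semidefinite Programming (SDP) solves each sub-problem by an infeasible inexact Interior Point Method (IPM) with Nesterov–Todd scaling. We give a short, self-contained proof of their $O(n^2\ln(1/\varepsilon))$ iteration bound for this inner solver. The Newton direction is controlled by completing two squares, and the stepsize by writing the trial residuals as a convex combination. For fixed positive regularization and fixed algorithmic parameters, and a starting point in the prescribed neighbourhood with complementarity $\mu^0$, the proof gives the sharper bound $O(n^2\mu^0+n\ln(\mu^0/\varepsilon))$. No assumption on the norm or the rank of the constraint operator is needed.

**Keywords** Semidefinite programming · Interior point method · Primal–dual regularization · Iteration complexity

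**Mathematics Subject Classification** 90C22 · 90C51 · 90C25

## 1 Introduction

Interior point methods for semidefinite programming depend on linear systems which become ill-conditioned near a solution, and which are singular if the constraints are linearly dependent. Primal–dual regularization is a common remedy. This note shows that it also makes the complexity analysis very short.

### 1.1 Motivations and problem statement

Consider the problem

$$
\min_{X\in\mathcal S^n}\ \frac h2\,X\bullet X+C\bullet X\quad\text{s.t.}\quad \mathcal AX=\mathbf b,\quad X\succeq0, \tag{1}
$$

where $h\ge0$, $C\in\mathcal S^n$, $\mathbf b\in\mathbb R^m$ and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. Cipolla and Gondzio [4] apply the proximal point method [10] to (1), and solve each sub-problem by a long-step IPM.

Their main result, [4, Theorem 4], is that this IPM brings the complementarity $\mu=X\bullet S/n$ below $\varepsilon$ in $O(n^2\ln(1/\varepsilon))$ iterations. In that bound the algorithmic parameters, the regularization parameters, the initial value $\mu^0$ and $\|\mathcal A\|$ are treated as constants. Our aim is to prove it by the most direct route.

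### 1.2 Contribution and related literature

To our knowledge, the only earlier proof of the theorem is the one in [4], which extends the linear programming analysis of [5] within the framework of [3]. It vectorizes the Newton system using symmetrized Kronecker products, inverts the resulting block matrix as in [1], and estimates the blocks by the Sherman–Morrison–Woodbury formula. It then bounds the three components of the direction and studies five functions of the stepsize.

Related analyses concern different algorithms. The $O(n^2\ln(1/\varepsilon))$ bounds for unregularized infeasible IPMs, due to Zhang [13] and, for inexact directions, to Zhou and Toh [14], compare the iterates with an optimal solution and require a starting point that is large relative to it. The regularized method of Pougkakiotis and Gondzio [9] is analysed by first bounding the iterates, under strict feasibility and a full-rank assumption.

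The proof given here needs no inverse of the Newton matrix, no optimal solution and no bound on the iterates. It has two steps.

- The operator $\mathcal A$ cancels from $\Delta X\bullet\Delta S$, and completing squares bounds this product from below by the residuals alone. This controls the second-order term of the Newton step (Lemma 3).
- The inequalities defining the neighbourhood describe a convex cone. The trial residuals are a convex combination of the current ones and a nearly central triple, so only that triple has to be checked (Theorem 1).

The result, Theorem 2, contains [4, Theorem 4]. It lowers the coefficient of $\ln(1/\varepsilon)$ from order $n^2$ to order $n$ and removes the assumption on $\|\mathcal A\|$. It also avoids an incorrect inequality used in [4], see Remark 3.

Several ingredients are classical. The scaled Newton equation comes from [8, 11]. Expanding its squared norm is the usual device for feasible methods, see [12, Ch. 5] and [7]. Lemma 1 and the continuity argument for positive definiteness are also standard [7, 13]. Strong monotonicity from regularization has recently been used to bound Newton steps of a dual barrier method [2], and distances to a regularized central path [6]. Our contribution is the lower bound (9), used as a replacement for the orthogonality $\Delta X\bullet\Delta S=0$ of feasible linear SDP, and the short analysis built on it.

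### 1.3 Notation

$\mathcal S^n$ is the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\operatorname{tr}(XY)$, and $\mathcal A^T$ is the adjoint of $\mathcal A$. We write $\|\cdot\|$ for Frobenius and Euclidean norms and $\|\cdot\|_2$ for the spectral norm. For a real square matrix $M$ and an invertible $P$, put

$$
\operatorname{sym}(M):=\tfrac12(M+M^T),\qquad H_P(M):=\operatorname{sym}(PMP^{-1}).
$$

Note that $\operatorname{tr}H_P(XS)=X\bullet S$ for $X,S\in\mathcal S^n$.

## 2 Computational framework

This section restates the setting of [4].

### 2.1 The proximal sub-problem

Fix $\rho,\delta>0$ and a proximal centre $(X_k,\mathbf y_k)\in\mathcal S^n\times\mathbb R^m$. The residuals of a point $(X,\mathbf y,S)$ are

$$
\Xi_d:=\mathcal A^T\mathbf y+S-C-(h+\rho)X+\rho X_k,\qquad
\xi_p:=\mathbf b-\mathcal AX-\delta(\mathbf y-\mathbf y_k).
$$

The point *solves the sub-problem* if $X,S\succeq0$, $X\bullet S=0$, $\Xi_d=0$ and $\xi_p=0$. Throughout, $\mu:=X\bullet S/n$.

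### 2.2 Primal–dual IPM for the sub-problem

The parameters of the method satisfy

$$
0<\underline\gamma<1<\bar\gamma,\quad \gamma_p,\gamma_d>0,\quad 0<\sigma<\bar\sigma<1,\quad 0<C_{\rm inexact}<1,\quad \gamma_pC_{\rm inexact}<\sigma. \tag{2}
$$

**Definition 1** (Nesterov–Todd scaling) For $X,S\succ0$, let $W:=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$. The Nesterov–Todd (NT) scaling of $(X,S)$ is $P:=W^{-1/2}$.

Multiplying out gives $WSW=X$. Hence

$$
V:=PXP=P^{-1}SP^{-1}\succ0,\qquad H_P(XS)=PXSP^{-1}=V^2. \tag{3}
$$

**Definition 2** (Neighbourhood) Let $\mathcal K$ be the closed convex cone of triples $(H,R,\mathbf r)\in\mathcal S^n\times\mathcal S^n\times\mathbb R^m$ such that

$$
\underline\gamma\,\frac{\operatorname{tr}H}{n}\,I\preceq H\preceq\bar\gamma\,\frac{\operatorname{tr}H}{n}\,I,\qquad \gamma_d\|R\|\le\operatorname{tr}H,\qquad\gamma_p\|\mathbf r\|\le\operatorname{tr}H .
$$

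For invertible $P$, set

$$
\mathcal N(P):=\{(X,\mathbf y,S):\ X,S\succ0,\ \ (H_P(XS),\Xi_d,\xi_p)\in\mathcal K\}.
$$

Let $\mathcal N$ be the set of points that lie in $\mathcal N(P)$ when $P$ is their own NT scaling.

The set $\mathcal N(P)$ is the neighbourhood of [4, Definition 2]. By (3), a point with $X,S\succ0$ lies in $\mathcal N$ exactly when the eigenvalues of $XS$ lie in $[\underline\gamma\mu,\bar\gamma\mu]$, $\gamma_d\|\Xi_d\|\le n\mu$ and $\gamma_p\|\xi_p\|\le n\mu$.

At a point with NT scaling $P$, an inexact Newton direction $(\Delta X,\Delta\mathbf y,\Delta S)\in\mathcal S^n\times\mathbb R^m\times\mathcal S^n$ solves

$$
\begin{aligned}
(h+\rho)\Delta X-\mathcal A^T\Delta\mathbf y-\Delta S&=\Xi_d,\\
\mathcal A\Delta X+\delta\Delta\mathbf y&=\xi_p+\zeta,\\
H_P(\Delta X\,S+X\Delta S)&=\sigma\mu I-H_P(XS),
\end{aligned}\tag{4}
$$

where the error $\zeta$ is any vector with $\|\zeta\|\le C_{\rm inexact}\,n\mu$. We write $X(\alpha):=X+\alpha\Delta X$, and likewise $\mathbf y(\alpha)$ and $S(\alpha)$. The complementarity and residuals of this trial point are $\mu(\alpha)$, $\Xi_d(\alpha)$ and $\xi_p(\alpha)$.

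> **Algorithm 1** (Inner solver of [4])
>
> Start from $(X^0,\mathbf y^0,S^0)\in\mathcal N$. For $j=0,1,\dots$, with $(X,\mathbf y,S)=(X^j,\mathbf y^j,S^j)$:
>
> 1. Compute the NT scaling $P$ and a direction satisfying (4).
> 2. Let $\alpha^*:=\sup\{\alpha: X(\alpha),S(\alpha)\succeq0\}$. If $\alpha^*<\infty$ and the trial point at $\alpha^*$ solves the sub-problem, stop.
> 3. Let $\alpha^j$ be the largest $\alpha\in[0,1]$ such that
> $$(X(\alpha),\mathbf y(\alpha),S(\alpha))\in\mathcal N(P),\qquad \mu(\alpha)\le(1-(1-\bar\sigma)\alpha)\mu. \tag{5}$$
> 4. Take the trial point at $\alpha^j$ as the next iterate.

In [4] an accuracy test supplied by the outer method may also end the loop, which does not affect an upper bound on the number of iterations. One may also read (5) with the scaling recomputed at the trial point, that is, with $\mathcal N$ in place of $\mathcal N(P)$. Our results hold for both readings.

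## 3 Preliminary results for convergence

We need two standard facts, and include their proofs.

**Lemma 1** *For invertible $P$, every real eigenvalue of $M$ lies between the extreme eigenvalues of $H_P(M)$. In particular, $\mathcal N(P)\subseteq\mathcal N$, and $H_P(M)\succ0$ implies that $M$ is nonsingular.*

*Proof* A real eigenvalue of $M$ equals $\mathbf u^TH_P(M)\mathbf u$, where $\mathbf u$ is a corresponding real unit eigenvector of $PMP^{-1}$. The inclusion follows because $XS$ has real eigenvalues when $X,S\succ0$. ∎

For the NT scaling $P$, define the symmetric matrices $D_X:=P\Delta XP$ and $D_S:=P^{-1}\Delta SP^{-1}$. Then

$$
D_X\bullet D_S=\Delta X\bullet\Delta S,\qquad H_P(\Delta X\Delta S)=\operatorname{sym}(D_XD_S). \tag{6}
$$

**Lemma 2** *The last equation of (4) implies $D_X+D_S=\sigma\mu V^{-1}-V$.*

*Proof* By (3), the equation reads $\operatorname{sym}(D_XV+VD_S)=\sigma\mu I-V^2$. This says that $\operatorname{sym}(VZ)=0$ for the symmetric matrix $Z:=D_X+D_S+V-\sigma\mu V^{-1}$. The inner product with $Z$ gives $\|V^{1/2}Z\|^2=0$, so $Z=0$. ∎

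## 4 Convergence and polynomial complexity

The analysis involves two positive constants, neither of which depends on $n$, $m$ or $\mathcal A$:

$$
\begin{aligned}
\kappa&:=\frac{1}{4(h+\rho)\gamma_d^2}+\frac{(\gamma_p^{-1}+C_{\rm inexact})^2}{4\delta},\\[2pt]
\theta&:=\min\Big\{\sigma\,\frac{1-\underline\gamma}{1+\underline\gamma},\ \ \sigma\,\frac{\bar\gamma-1}{\bar\gamma+1},\ \ \sigma-\gamma_pC_{\rm inexact},\ \ \bar\sigma-\sigma\Big\}.
\end{aligned}\tag{7}
$$

We first bound the second-order term. This is the only estimate in which the regularization is used.

**Lemma 3** *At any point of $\mathcal N$, with NT scaling $P$, any direction satisfying (4) obeys*

$$
\|H_P(\Delta X\Delta S)\|_2\le n\mu\,\big(\underline\gamma^{-1}+\kappa n\mu\big).
$$

*Proof* Take the inner product of the first equation of (4) with $\Delta X$, and eliminate $\mathcal A\Delta X$ using the second:

$$
\Delta X\bullet\Delta S=\big[(h+\rho)\|\Delta X\|^2-\Xi_d\bullet\Delta X\big]+\big[\delta\|\Delta\mathbf y\|^2-(\xi_p+\zeta)^T\Delta\mathbf y\big]. \tag{8}
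$$

Complete the square in each bracket. Since $\|\Xi_d\|\le n\mu/\gamma_d$ and $\|\xi_p+\zeta\|\le(\gamma_p^{-1}+C_{\rm inexact})n\mu$, we obtain

$$
\Delta X\bullet\Delta S\ \ge\ -\frac{\|\Xi_d\|^2}{4(h+\rho)}-\frac{\|\xi_p+\zeta\|^2}{4\delta}\ \ge\ -\kappa(n\mu)^2. \tag{9}
$$

Next, $\operatorname{tr}V^2=n\mu$ and $V^2\succeq\underline\gamma\mu I$, so Lemma 2 gives

$$
\|D_X+D_S\|^2=\sigma^2\mu^2\operatorname{tr}V^{-2}-2\sigma n\mu+n\mu\le 2n\mu/\underline\gamma .
$$

By (6) and (9),

$$
\|H_P(\Delta X\Delta S)\|_2\le\tfrac12\big(\|D_X\|^2+\|D_S\|^2\big)=\tfrac12\|D_X+D_S\|^2-\Delta X\bullet\Delta S\le \frac{n\mu}{\underline\gamma}+\kappa(n\mu)^2. \qquad ∎
$$

A lower bound on the stepsize now follows from convexity.

**Theorem 1** *At any point of $\mathcal N$, and for any direction satisfying (4), conditions (5) hold whenever*

$$
0\le\alpha\le\hat\alpha:=\frac{\theta}{n(\underline\gamma^{-1}+\kappa n\mu)} .
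$$

*Proof* Note that $\hat\alpha\le\theta<\sigma<1$. Put $G:=\sigma\mu I+\alpha H_P(\Delta X\Delta S)$. The three equations (4) give

$$
\big(H_P(X(\alpha)S(\alpha)),\,\Xi_d(\alpha),\,\xi_p(\alpha)\big)=(1-\alpha)\,(V^2,\Xi_d,\xi_p)+\alpha\,(G,0,-\zeta). \tag{10}
$$

By Lemma 3, the eigenvalues of $G$ lie in $[(\sigma-\theta)\mu,(\sigma+\theta)\mu]$, and hence so does their mean $\operatorname{tr}G/n$. The first three terms in the definition of $\theta$ ensure that

$$
\underline\gamma(\sigma+\theta)\le\sigma-\theta,\qquad \sigma+\theta\le\bar\gamma(\sigma-\theta),\qquad \gamma_pC_{\rm inexact}\le\sigma-\theta .
$$

Therefore $(G,0,-\zeta)\in\mathcal K$. Since $(V^2,\Xi_d,\xi_p)\in\mathcal K$ and $\mathcal K$ is convex, the triple (10) lies in $\mathcal K$.

Its first component $(1-\alpha)V^2+\alpha G$ is positive definite. By Lemma 1, $X(\alpha)$ and $S(\alpha)$ are nonsingular throughout $[0,\hat\alpha]$, so by continuity they stay positive definite. Thus the trial point lies in $\mathcal N(P)$.

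Finally, taking traces and using $\sigma+\theta\le\bar\sigma$ gives $\mu(\alpha)\le(1-\alpha)\mu+\alpha\bar\sigma\mu$. ∎

**Remark 1** (The algorithm is well defined) The square linear system (4) has a unique solution for each $\zeta$. Indeed, for a zero right-hand side, the proof of Lemma 2 gives $D_S=-D_X$. Then (8) becomes $-\|D_X\|^2=(h+\rho)\|\Delta X\|^2+\delta\|\Delta\mathbf y\|^2$, so the direction is zero.

The maximum in Step 3 is attained. Let $\bar\alpha$ be the supremum of the acceptable steps. At $\bar\alpha$ both matrices are positive semidefinite and all non-strict inequalities persist. If $\mu(\bar\alpha)>0$, the lower eigenvalue bound makes both matrices nonsingular, so $\bar\alpha$ is acceptable. If $\mu(\bar\alpha)=0$, both residuals vanish and one of the matrices is singular. Then $\bar\alpha=\alpha^*$, and the algorithm has already stopped at Step 2 with a solution.

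It remains to count the iterations.

**Theorem 2** *Let $h\ge0$ and $\rho,\delta>0$, let (2) hold, and start Algorithm 1 at any point of $\mathcal N$. For $0<\varepsilon<\mu^0$, set*

$$
K:=\left\lceil\frac{n}{(1-\bar\sigma)\theta}\left(\frac1{\underline\gamma}\ln\frac{\mu^0}{\varepsilon}+\kappa n(\mu^0-\varepsilon)\right)\right\rceil .
$$

*Then every iterate with $j\ge K$ satisfies $\mu^j\le\varepsilon$, $\|\xi_p^j\|\le n\varepsilon/\gamma_p$ and $\|\Xi_d^j\|\le n\varepsilon/\gamma_d$.*

*In particular, for fixed parameters and bounded $\mu^0$, we have $K=O(n^2+n\ln(1/\varepsilon))$, and hence $K=O(n^2\ln(1/\varepsilon))$, for small $\varepsilon$.*

*Proof* By Lemma 1, all iterates lie in $\mathcal N$, so Theorem 1 applies at every iteration. The function $\Phi(t):=\underline\gamma^{-1}\ln t+\kappa nt$ is increasing and concave. Using (5) and Theorem 1,

$$
\Phi(\mu^j)-\Phi(\mu^{j+1})\ \ge\ \Phi'(\mu^j)(\mu^j-\mu^{j+1})\ \ge\ (\underline\gamma^{-1}+\kappa n\mu^j)(1-\bar\sigma)\alpha^j\ \ge\ \frac{(1-\bar\sigma)\theta}{n}.
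$$

Summing, for $j\ge K$ we get $\Phi(\mu^j)\le\Phi(\mu^0)-K(1-\bar\sigma)\theta/n\le\Phi(\varepsilon)$, that is, $\mu^j\le\varepsilon$. The residual bounds follow from membership in $\mathcal N$. ∎

**Remark 2** (Dependence on the constants) Since $\mu^0-\varepsilon\le\mu^0\ln(\mu^0/\varepsilon)$, we also have

$$
K\le\left\lceil\frac{n\underline\gamma^{-1}+\kappa n^2\mu^0}{(1-\bar\sigma)\theta}\,\ln\frac{\mu^0}{\varepsilon}\right\rceil ,
$$

which is the form of the bound in [4, Theorem 4]. The dependence on $\mu^0$, $1/(h+\rho)$ and $1/\delta$ is not an additional restriction: in [4] these quantities are absorbed into the coefficients of the polynomial in their Theorem 2. The problem data still determine which starting points lie in $\mathcal N$, and can thereby affect $\mu^0$.

**Remark 3** (A step in the original proof) The proof of [4, Corollary 4] passes from unscaled to scaled quantities through the inequality $\|H_P(M)\|\le\|M\|$, stated in [4, Lemma 2] for all invertible $P$. This inequality is false in general. For $P=\operatorname{diag}(t,1)$ with $t>0$ and $M=\mathbf e_1\mathbf e_2^T$, we have $\|M\|=1$ and $\|H_P(M)\|=t/\sqrt2$. Lemma 3 estimates the scaled product directly, so the complexity theorem of [4] holds as stated.

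## 5 Conclusions

The polynomial complexity of the inner solver in proximal-stabilized SDP follows from a lower bound on $\Delta X\bullet\Delta S$ and the convexity of the cone that defines the neighbourhood. For fixed parameters and a starting point in that neighbourhood, the same argument gives $O(n^2\mu^0+n\ln(\mu^0/\varepsilon))$ iterations, with constants independent of the constraint operator. Like [4, Theorem 4], this result concerns one proximal sub-problem and does not bound the number of outer iterations.
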